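\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Local Formation Maneuver Control through Generic Nonlinear Shape Families with the Minimum Number of Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many leaders are needed to move a 3-D formation through a prescribed smooth family of shapes with $q$ parameters, while its scale, orientation, and translation also vary. For generic families the answer is $\kappa(q)=\lceil(2q+7)/3\rceil$, whatever the number of followers. On every $\kappa(q)$-rooted directed graph, and for an open dense set of families, followers with integrator dynamics of any order can track all maneuvers that obey given bounds. They use exact relative positions, exchange no messages, and are not told the maneuver parameters. The controllers are designed offline. Tracking is exact from zero initial error, and small initial errors decay exponentially. With fewer leaders, an open set of families cannot be tracked on any graph, even under centralized control of the followers. In particular, three leaders can morph a formation through any generic finite list of shapes. The main tool is a rigidity estimate for non-generic configurations.
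\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ormation} maneuver control lets a few leaders decide how a large group moves and deforms. If the maneuver parameters are broadcast or passed through distributed estimators, any shape can be commanded. The harder case is the one in which the followers react only to the motion of their neighbors.

Existing methods for this case use inter-agent constraints that remain valid during the maneuver. Bearings allow translation and scaling \cite{bearing}, and complex Laplacians add planar rotation \cite{complex}. Matrix-valued weights allow non-uniform scaling with two leaders \cite{he25,he26}. Stress matrices and signed Laplacians allow all affine maps \cite{lin,zhao}, also for high-order agents \cite{chen,xu}. Fang and Xie \cite{fang} separate a time-varying shape parameter from scale, rotation, and translation, and track the resulting formation by output feedback. Their shape may be any configuration in the kernel of a constant follower matrix.

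This raises the question of which changes of shape a few leaders can command at all. The above results leave it open for two reasons. First, constant linear constraints are too restrictive. With four leaders, the shapes in \cite{fang} are affine images of one configuration, and a generic path of shapes would require every agent to be a leader (Section~\ref{compare}). Second, the available graph conditions concern a single configuration. In $\R^d$, a generic affine formation is stabilizable exactly on $(d+1)$-rooted directed graphs \cite{lin}, and the neighborhoods of a $(d+1)$-connected graph are generically affinely rigid \cite{gortler}. However, a family with $q$ parameters can meet degenerate sets of codimension up to $q$ in a way that no small perturbation removes. On a graph with cycles, such degeneracies may involve arbitrarily many agents.

This paper answers the question for generic smooth families in $\R^3$. Put $\kappa(q)=\lceil(2q+7)/3\rceil$. The contributions are the following.
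\begin{enumerate}[(i)]
\item On every $\kappa(q)$-rooted directed graph, an open dense set of $q$-parameter families admits a smooth follower matrix whose leading principal minors equal one at every shape of the family.
\item For these families, a communication-free output feedback controller tracks all maneuvers with given bounds on the scale and the derivatives. It applies to integrators of any order and needs no common frame. Convergence is local.
\item With fewer than $\kappa(q)$ leaders, an open set of families cannot be tracked on any graph. Hence the number of leaders and the order of rootedness in (i) are both optimal.
\item Three leaders and any 3-rooted graph suffice to visit a generic finite list of shapes, of any length, without collisions.
\end{enumerate}

For acyclic graphs, (i) is essentially Whitney's general position argument for immersions, and (iii) uses his cross-cap \cite{whitney}. The main work is to show that cycles cost nothing. It rests on a rank inequality for configurations of prescribed transcendence degree (Lemma~\ref{split}). The controller combines known tools: local pattern fitting \cite{sakurama}, a hierarchy of gains based on nested minors \cite{fisher,utkin}, and exact differentiators \cite{levant03}.

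Section~\ref{prelim} formulates the problem, and Section~\ref{control} gives the controllers. Section~\ref{graph} proves the graph condition and the lower bound. Sections~\ref{compare} and~\ref{example} contain a comparison and an example, and Section~\ref{concl} concludes.

\section{Preliminaries and Problem Statement}\label{prelim}

Smooth means $C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $\iota=\sqrt{-1}$. Discontinuous systems are understood in the sense of Filippov. A vector $h\in\R^{3n}$ has blocks $h_v\in\R^3$, and $h|_E$ is its restriction to a set $E$ of agents.

A \emph{similarity} is a map $z\mapsto aQz+b$ with $a>0$, $Q\in SO(3)$, and $b\in\R^3$. For $\xi=(\lambda,\omega,\beta)\in\R\times\R^3\times\R^3$ and a configuration $r\in\R^{3n}$, the infinitesimal similarity $\xi r$ is given by
\begin{equation}
(\xi r)_v=\lambda r_v+\omega\times r_v+\beta .
\end{equation}
A vector $h$ is \emph{trivial on $E$} if $h|_E=(\xi r)|_E$ for some $\xi$.

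The \emph{shape} of a non-collinear configuration of $\ell$ points is its class under similarities. A unique similarity takes three chosen non-collinear points to $(0,0,0)$, $(1,0,0)$, and $(z_1,z_2,0)$ with $z_2>0$. The configuration is then \emph{normalized}, and its $3\ell-7$ free coordinates form a chart of the manifold of shapes.

Two standard facts are used.

(F1) A semialgebraic set is a finite union of smooth submanifolds. Projection does not increase its dimension, and its dimension is at most that of the image plus that of the largest fiber \cite{bcr}. If the set is defined over a finitely generated field $\mathbb F\subset\R$, its dimension is the largest transcendence degree over $\mathbb F$ of one of its points.

(F2) Let $\Psi(\theta,\pi)$ be smooth and a submersion in $\pi$ for each $\theta$. Let $\mathcal B$ be a finite union of submanifolds whose codimensions exceed the dimension of $\theta$. Then $\Psi(\cdot,\pi)$ avoids $\mathcal B$ for almost every $\pi$, because $\Psi^{-1}(\mathcal B)$ has smaller dimension than the space of $\pi$.

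\subsection{Leader-follower Formation}

The agent set $\V$ consists of leaders $\V_l=\{1,\dots,n_l\}$ and followers $\V_f=\{n_l+1,\dots,n\}$, where $n_f=n-n_l\ge1$. In the directed graph $\mathcal G$, follower $i$ senses the agents in $\N_i\subset\V\setminus\{i\}$. Put $\Nb_i=\N_i\cup\{i\}$ and, for $Z\subset\V_f$,
\begin{equation}
\partial Z=\Big(\bigcup_{j\in Z}\N_j\Big)\setminus Z .
\end{equation}

\begin{defn}
$\mathcal G$ is \emph{$\kappa$-rooted} if $|\partial Z|\ge\kappa$ for every nonempty $Z\subset\V_f$.
\end{defn}

By Menger's theorem, this means that each follower is linked to the leaders by $\kappa$ paths that share only that follower. In particular, $n_l\ge\kappa$.

Let $q\ge1$ and $\Theta=[0,1]^q$. A \emph{family} is a smooth map $g:\Theta\to\R^{3n}$, with Jacobian $g'$. Families carry the $C^\infty$ topology, and smooth maps on $\Theta$ are extended to a small neighborhood when needed. As in \cite{fang}, the desired formation is
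\begin{equation}\label{target}
p^*(t)=a(t)[I_n\otimes Q(t)]\,g(\theta(t))+\mathbf 1_n\otimes b(t),
\end{equation}
but $g$ need not satisfy any linear equation. The function $(a,Q,b,\theta)$ of time is called a \emph{maneuver}.

For $r\in\R^{3n}$ and $D\in\R^{3n\times q}$, let
\begin{equation}
T(r,D)=\{\xi r+D\zeta:\ \xi\in\R^7,\ \zeta\in\R^q\}.
\end{equation}
Thus $T(g(\theta),g'(\theta))$ contains the velocities that maneuvers produce at $g(\theta)$. Let $\mathcal J$ be the open set of pairs $(r,D)$ for which $(\xi,\zeta)\mapsto(\xi r+D\zeta)|_{\Nb_i}$ is injective for every follower $i$.

A \emph{constraint} of follower $i$ at $(r,D)\in\mathcal J$ is a matrix $\Omega_i=[\Omega_{i1}\ \cdots\ \Omega_{in}]$ with $3\times3$ blocks such that
\begin{equation}\label{constraint}
\Omega_{iv}=0\ \ (v\notin\Nb_i),\qquad \Omega_iT(r,D)=0 .
\end{equation}
Let $\Pi_i(r,D)$ be the orthogonal projector onto the vectors that are supported on $\Nb_i$ and orthogonal to $T(r,D)$. It is smooth on $\mathcal J$ and has rank $3|\Nb_i|-7-q$. Condition \eqref{constraint} says that $\Omega_i=\Omega_i\Pi_i$. Also, $\Pi_ih=0$ exactly when $h$ agrees on $\Nb_i$ with an element of $T(r,D)$.

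Stacking the constraints gives the follower matrix $[\Omega_{fl}\ \ \Omega_{ff}]$. Let $P_i=\{j\in\V_f:j<i\}$, and suppose that $[\Omega_{jv}]_{j,v\in P_i}$ is nonsingular. There is then a unique $3n\times3$ matrix $H_i$ whose block $i$ is $I_3$, whose blocks outside $P_i\cup\{i\}$ vanish, and which satisfies
\begin{equation}\label{H}
\Omega_jH_i=0,\qquad j\in P_i .
\end{equation}
The $i$th \emph{pivot} is $\Omega_iH_i$. It is the Schur complement obtained by eliminating the followers in $P_i$.

\begin{defn}\label{regular}
A family $g$ is \emph{regular} on $\mathcal G$ if:

(R1) for each follower $i$, the configuration $g(\theta)|_{\Nb_i}$ is never collinear, and its shape is an injective immersion of $\Theta$;

(R2) there are constraints $\Omega_i(\theta)$ at $(g(\theta),g'(\theta))$, smooth in $\theta$, all of whose pivots equal $I_3$.
\end{defn}

Non-collinearity and immersion in (R1) together say that $(g(\theta),g'(\theta))\in\mathcal J$ for all $\theta$. By (R2), every scalar leading principal minor of $\Omega_{ff}(\theta)$ equals one.

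\subsection{Problem Statement}

The agents obey
\begin{equation}
p_i^{(m)}=u_i,\qquad p_i,u_i\in\R^3,\quad m\ge1 .
\end{equation}
The state of agent $i$ is $x_i=(p_i,\dots,p_i^{(m-1)})$. The stacked states of the leaders, the followers, and all agents are $x_l$, $x_f$, and $x$. A star denotes the value prescribed by \eqref{target}.

\begin{assumption}\label{bounds}
For a known $\gamma\ge1$, the maneuver is $C^m$, $1/\gamma\le a\le\gamma$, and the derivatives of $a,Q,b,\theta$ of orders $1,\dots,m$ are bounded by $\gamma$. The inputs of the leaders satisfy $\|u_l-p_l^{*(m)}\|\le\gamma$.
\end{assumption}

The controller of follower $i$ may be designed offline from $\mathcal G$, $g$, $m$, and $\gamma$. Its initial state is fixed, and its only online data are $p_j-p_i$, $j\in\N_i$.

\begin{defn}\label{trackable}
A family is \emph{trackable} on $\mathcal G$ if, for all $m$ and $\gamma$, there are such controllers and a constant $C$ with the following property. For every $\epsilon>0$ there is $\delta>0$ such that, whenever Assumption~\ref{bounds} holds and
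\begin{equation}\label{small}
\|x_f(0)-x_f^*(0)\|\le\delta,\qquad \sup_{t\ge0}\|x_l-x_l^*\|\le\delta,
\end{equation}
closed-loop solutions exist on $[0,\infty)$ and all satisfy
\begin{equation}\label{goal}
\|x_f(t)-x_f^*(t)\|\le\epsilon e^{-t/2}+C\|x_l(t)-x_l^*(t)\| .
\end{equation}
\end{defn}

If the leaders stay on target and the followers start on target, \eqref{goal} holds for every $\epsilon$. Tracking is then exact.

\section{Controllers of the Leaders and Followers}\label{control}

\subsection{Controllers of the Leaders}

The leaders know the maneuver, so they may use any exponentially stabilizing linear tracking law with feedforward $p_i^{*(m)}$. One choice is the observer-based law of \cite[Theorem~1]{fang}. For small initial tracking and estimation errors, it meets the conditions on the leaders in Assumption~\ref{bounds} and \eqref{small}. The right side of \eqref{goal} then decays exponentially.

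\subsection{Controllers of the Followers}

Let $g$ be regular. Follower $i$ fits the family to its current measurements. That is, it takes $(\hat Q_i,\hat\theta_i)$ from the minimizer of
\begin{equation}\label{fit}
\sum_{v\in\Nb_i}\|p_v-p_i-aQg_v(\theta)-b\|^2
\end{equation}
over all similarities and all $\theta$ in a small neighborhood of $\Theta$. It then evaluates the nonlinear displacement constraint
\begin{equation}\label{s}
s_i=\sum_{j\in\N_i}\Omega_{ij}(\hat\theta_i)\,\hat Q_i^\top(p_j-p_i).
\end{equation}
For $m\ge2$, it runs the componentwise differentiator
\begin{multline}\label{diff}
\dot\eta_{i,\ell}=\eta_{i,\ell+1}\\
-c_\ell L^{\frac{\ell+1}{m}}|\eta_{i,0}-s_i|^{1-\frac{\ell+1}{m}}\sgn(\eta_{i,0}-s_i)
\end{multline}
for $0\le\ell<m$, with $\eta_{i,m}=0$ and zero initial state. For $m=1$, put $\eta_{i,0}=s_i$. The input is
\begin{equation}\label{law}
u_i=\hat Q_i\nu_i,\quad
\nu_i=-G_i\sgn\Big[\sum_{\ell=0}^{m-1}\tbinom{m-1}{\ell}\eta_{i,\ell}\Big],
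\end{equation}
where $G_i$ is a positive diagonal matrix.

By \cite{levant03,levant05}, the constants $c_\ell$ can be chosen, depending only on $m$, so that the following holds. If the components of $s_i^{(m)}$ are bounded by $L$, then $\eta_{i,\ell}=s_i^{(\ell)}$ for all $\ell<m$ after a finite time. By homogeneity, this time tends to zero with the initial estimation errors, uniformly in the signal.

Let $s$ and $\nu$ be the stacked vectors, and put $S=(s,\dots,s^{(m-1)})$. The next lemma is proved in the Appendix.

\begin{lemma}\label{local}
Let $g$ be regular, and let Assumption~\ref{bounds} hold. There are $\delta_0,C_1>0$, independent of the maneuver and the gains, such that for $\|x-x^*\|\le\delta_0$ the fit \eqref{fit} is unique and smooth, and
\begin{align}
\|S\|&\le C_1\|x-x^*\|,\label{up}\\
\|x_f-x_f^*\|&\le C_1(\|S\|+\|x_l-x_l^*\|).\label{down}
\end{align}
Moreover, $s^{(m)}=J\nu+w$, where $\|J\|,\|w\|\le C_1$ and all leading principal minors of $J$ lie in $[1/2,2]$.
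\end{lemma}

\begin{theorem}\label{thmcontrol}
Every regular family is trackable by the controller \eqref{fit}--\eqref{law} with suitable $G_i$ and $L$.
\end{theorem}

\begin{proof}
Put $\sigma=(d/dt+1)^{m-1}s$ and $N=3n_f$. In this proof, subscripts $1,\dots,N$ denote scalar components, and $K_1,\dots,K_N$ are the diagonal entries of the $G_i$ in order. Let $[0,t^*)$ be the maximal interval on which a solution satisfies $\|x-x^*\|<\delta_0$. On it, $\dot\sigma=J\nu+\tilde w$, where $\tilde w$ is bounded independently of the gains.

Suppose that $\sigma_1,\dots,\sigma_{j-1}$ vanish on a subinterval. Their derivatives vanish there too. Solving these equations for $\nu_1,\dots,\nu_{j-1}$ gives, almost everywhere,
\begin{equation}\label{elim}
\dot\sigma_j=\varpi_j\nu_j+e_j,\quad |e_j|\le C_2\Big(1+\sum_{l>j}K_l\Big).
\end{equation}
Here $\varpi_j\ge1/4$ is a ratio of consecutive leading minors of $J$, and $C_2$ does not depend on the gains. Choose, for $j=N,\dots,1$,
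\begin{equation}
K_j=4+4C_2\Big(1+\sum_{l>j}K_l\Big),
\end{equation}
and put $L=C_1(1+\sum_jK_j)$. Then $\|s^{(m)}\|\le L$. Together with \eqref{small} and \eqref{up}, this gives a constant $C_3$ with
\begin{equation}\label{growth}
\|S(t)\|,\ \|\sigma(t)\|\le C_3(\delta+t),\qquad t<t^* .
\end{equation}

All differentiators are exact from a time $t_0=t_0(\delta)$ that tends to zero with $\delta$. Define $t_j=t_{j-1}+C_3(\delta+t_{j-1})$. If $\sigma_1,\dots,\sigma_{j-1}$ vanish on $[t_{j-1},t^*)$, then \eqref{elim} gives $d|\sigma_j|/dt\le-1$ there whenever $\sigma_j\ne0$. By induction, $\sigma_j=0$ on $[t_j,t^*)$ for every $j$.

After $t_N$, therefore, $(d/dt+1)^{m-1}s=0$. For small $\delta$, this and \eqref{growth} yield
\[
\|S(t)\|\le C_4(\delta+t_N)e^{-t/2},\qquad t<t^*,
\]
where $t_N\to0$ as $\delta\to0$. Now \eqref{down} gives \eqref{goal} with $C=C_1$, and also $\|x-x^*\|\le\delta_0/2$, once $\delta$ is small enough. Hence $t^*=\infty$.
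\end{proof}

\begin{remark}
The fit recovers $\theta$ and $Q$ locally, but it is a static function of the current measurements. Rotating the frame of follower $i$ rotates $\hat Q_i$ with it and leaves $s_i$ unchanged. Each follower can therefore use its own right-handed frame.
\end{remark}

\section{Graph Condition and Number of Leaders}\label{graph}

In Sections~\ref{rigid} and~\ref{construct}, $\mathcal G$ is $\kappa$-rooted and $3\kappa\ge2q+7$. With $k=\kappa-3\ge0$, this inequality reads
\begin{equation}\label{kq}
2q\le3k+2 .
\end{equation}

\subsection{Rigidity of Non-generic Configurations}\label{rigid}

The \emph{defect} of a point of $\C^N$ is $N$ minus the transcendence degree of its coordinates over $\mathbb Q$. Generic points have defect zero. Configurations of defect up to $q$ must be handled here. The estimate is first proved in $\C^2$, for the affine rigidity of hypergraphs studied in \cite{gortler}, and then transferred to similarities of $\R^3$.

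Let $y\in(\C^2)^n$ have defect $d\le k$. Any $\kappa$ of its points affinely span $\C^2$, since $\kappa$ points on a line would force $d\ge\kappa-2$. For $|E|\ge\kappa$, let $U_E\subset\C^E$ be the 3-dimensional space of vectors $(\alpha^\top y_v+\beta)_{v\in E}$. For a finite list $\F$ of such sets, consider the restriction map
\begin{equation}
R_\F:\C^n\to\bigoplus_{E\in\F}\C^E/U_E ,
\end{equation}
and write $\rk\F$ for its rank. A vector $\phi\in\ker R_\F$ is affine on each $E\in\F$, with a unique \emph{gradient} $\alpha_E\in\C^2$.

\begin{lemma}\label{split}
Let the gradients of some $\phi\in\ker R_\F$ take exactly $\ell$ values, and partition $\F$ accordingly into $\F_1,\dots,\F_\ell$. Then
\begin{equation}
\rk\F\ge\sum_{j=1}^{\ell}\rk\F_j-(\ell-1)d .
\end{equation}
\end{lemma}

\begin{proof}
Choose $e\in\C^2$ so that the numbers $\alpha_E^\top e$ take $\ell$ values. Let $M$ multiply the summand $\C^E/U_E$ by $\alpha_E^\top e$, and let $W$ be the image of $R_\F$.

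A derivation $\mathfrak d:\mathbb Q(y,\phi)\to\C$ can be prescribed freely on algebraically independent elements. The vectors $(\mathfrak dy_v)_v$ thus form a complex subspace of codimension at most $d$. Consequently, for all $f$ in a subspace of $\C^n$ of codimension at most $d$, some derivation satisfies $\mathfrak dy_v=f_ve$ for every $v$.

Apply this derivation to $\phi_v=\alpha_E^\top y_v+\beta_E$, whose coefficients lie in $\mathbb Q(y,\phi)$. For $v\in E$,
\[
\mathfrak d\phi_v=(\alpha_E^\top e)f_v+(\mathfrak d\alpha_E)^\top y_v+\mathfrak d\beta_E .
\]
Hence $MR_\F f=R_\F(\mathfrak d\phi)\in W$, and so
\[
\dim(W+MW)\le\dim W+d .
\]

Put $W_j=W+MW+\dots+M^jW$. Since $W_{j+1}=W_j+M^j(W+MW)$ and $M^jW\subset W_j$, each step adds at most $d$ dimensions. The projectors onto the $\ell$ groups of summands are polynomials in $M$ of degree at most $\ell-1$. Thus $W_{\ell-1}$ contains the direct sum of the images of the $R_{\F_j}$, which proves the inequality.
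\end{proof}

Call $\F$ \emph{rigid} if no vector in $\ker R_\F$ has two different gradients. A rigid list has a connected intersection graph. Otherwise one could take a nonconstant affine function on one component and zero elsewhere. Every kernel vector of a rigid list is therefore affine on the union $E^*$ of its sets, and $\rk\F=|E^*|-3$. For a list that is not rigid, $\rk\F<|E^*|-3$.

For $Z\subset\V_f$, let $\F(Z)$ be the list $(\Nb_j)_{j\in Z}$. For a set $B\supset\V_l$ disjoint from $Z$, let $\F(Z,B)$ be this list with $B$ appended.

\begin{lemma}\label{rank}
Let $y$ have defect $d\le k$.

(a) If $Z\ne\emptyset$, then $\rk\F(Z)\ge|Z|+k$.

(b) $\rk\F(Z,B)\ge|Z|+|B|-3$. If $\F(Z,B)$ is not rigid, this bound can be increased by $k-d$.
\end{lemma}

\begin{proof}
Both parts use induction on $|Z|$.

(a) A rigid list has rank $|Z|+|\partial Z|-3\ge|Z|+k$. Otherwise Lemma~\ref{split} applies with $\ell\ge2$, and each part is $\F(Z_j)$ for a nonempty proper subset $Z_j$. Therefore
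\[
\rk\F(Z)\ge|Z|+\ell k-(\ell-1)d\ge|Z|+k .
\]

(b) The rigid case, which includes $Z=\emptyset$, follows from $E^*\supset Z\cup B$. Otherwise apply Lemma~\ref{split} with $\ell\ge2$. Use the induction hypothesis for the part containing $B$, and (a) for the other parts. This gives
\[
\rk\F(Z,B)\ge|Z|+|B|-3+(\ell-1)(k-d).\qedhere
\]
\end{proof}

For $r\in\R^{3n}$, let $\mathcal K(Z)$ be the real space of vectors that are trivial on $\Nb_j$ for all $j\in Z$.

\begin{lemma}\label{space}
Let $r\in\R^{3n}$ have defect $\rho\le q$. Partition $\V$ into $Z$, $F$, and $B$, with $\V_l\subset B$ and $i\in Z$.

(a) The space $\{h\in\mathcal K(Z):h|_{\Nb_i}=0\}$ has dimension at most $3(|F|+|B|-\kappa)$.

(b) If $\{h\in\mathcal K(Z):h|_B=0\}$ contains a vector with $h_i\ne0$, its dimension is at most $3|F|-(q-\rho)$.
\end{lemma}

\begin{proof}
Superscripts denote coordinates. Consider the projection
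\begin{equation}\label{proj}
y_v=(r_v^1+\iota r_v^2,\ r_v^3)
\end{equation}
and the two obtained by permuting the coordinates cyclically. On $\C^3$, their kernels are spanned by $(1,\iota,0)$, $(0,1,\iota)$, and $(\iota,0,1)$. These vectors form a basis, as their determinant is $1-\iota$.

In this basis, the coordinates of $r$ fall into three groups, and each projection retains two groups. Let $\tau_A$ be the transcendence degree of the groups indexed by $A$. Submodularity gives
\[
\tau_{12}+\tau_{13}+\tau_{23}\ge\tau_{123}+\tau_1+\tau_{23}\ge2(3n-\rho).
\]
The defects of the three projections thus sum to at most $2\rho$. Since cyclic permutations are rotations, it may be assumed that \eqref{proj} has defect $d\le2\rho/3$. By \eqref{kq}, the integer $d$ is at most $k$, so Lemma~\ref{rank} applies.

Put $(\Phi h)_v=h_v^1+\iota h_v^2$. Direct computation gives
\begin{equation}\label{planar}
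(\Phi\,\xi r)_v=(\lambda+\iota\omega^3)y_v^1+(\omega^2-\iota\omega^1)y_v^2+\beta^1+\iota\beta^2 .
\end{equation}
So $\Phi$ maps $\mathcal K(Z)$ into $\ker R_{\F(Z)}$. If \eqref{planar} vanishes on $\Nb_j$, all its coefficients vanish, and $\xi$ is a vertical translation. A vector of $\mathcal K(Z)\cap\ker\Phi$ therefore has blocks $(0,0,\psi_v)$, where $\psi$ is constant on each $\Nb_j$, $j\in Z$.

Let $Z'\subset Z$ index a component of the intersection graph of $\F(Z)$. Then $\partial Z'\subset F\cup B$, $|\partial Z'|\ge\kappa$, and $\psi$ is constant on $Z'\cup\partial Z'$. In particular, $\psi$ is determined by its values on $F\cup B$. It remains to bound the image and the kernel of $\Phi$ on each of the two spaces.

(a) The vectors of $\ker R_{\F(Z)}$ that vanish on $\Nb_i$ have complex dimension
\[
n-\rk\F(Z)-3\le|F|+|B|-\kappa .
\]
In the kernel of $\Phi$, $\psi$ vanishes on $\partial Z'$ for the component containing $i$. This leaves at most $|F|+|B|-\kappa$ real dimensions. Adding the real dimensions proves (a).

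(b) The list $\F(Z,B)$ is not rigid. If it were, $\Phi h$ would vanish on its union for each $h$ in the space. Then $h$ would be constant on each set of a connected list and zero on $B$, forcing $h_i=0$. By Lemma~\ref{rank}(b), the image of $\Phi$ lies in a space of complex dimension
\[
n-\rk\F(Z,B)-3\le|F|-(k-d).
\]

Next, $\partial Z$ meets $F$. Otherwise $E^*=Z\cup B$, and Lemma~\ref{rank}(b) would make the list rigid. Take $v\in F\cap\partial Z'$ for some component $Z'$, and another point $v'\in\partial Z'$. Since $\psi|_B=0$, the equation $\psi_v=\psi_{v'}$ is a nontrivial condition on $\psi|_F$. The kernel of $\Phi$ has dimension at most $|F|-1$.

The total is at most $3|F|-2(k-d)-1$. Finally, \eqref{kq} and $\rho\ge3d/2$ give
\[
q-\rho\le\tfrac32(k-d)+1\le2(k-d)+1.\qedhere
\]
\end{proof}

\subsection{Construction of the Follower Matrix}\label{construct}

The constraints are chosen one follower at a time, in the spirit of the sequential construction in \cite{lss}. Fix a follower $i$. Let $\mathcal Y_i$ be the set of tuples $(r,D,(\Omega_j)_{j\in P_i})$ such that $(r,D)\in\mathcal J$, each $\Omega_j$ is a constraint at $(r,D)$, and $[\Omega_{jv}]_{j,v\in P_i}$ is nonsingular. It is an open subset of a vector bundle over $\mathcal J$.

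Let $\mathcal B_i\subset\mathcal Y_i$ be the set on which $\Pi_iH_i$ has rank less than three. Outside $\mathcal B_i$, the matrix
\begin{equation}\label{row}
\Omega_i=(H_i^\top\Pi_iH_i)^{-1}H_i^\top\Pi_i
\end{equation}
is a constraint with pivot $I_3$, and it depends smoothly on the tuple.

\begin{lemma}\label{codim}
$\dim\mathcal B_i\le\dim\mathcal Y_i-q-1$.
\end{lemma}

\begin{proof}
Put $B=\V\setminus(P_i\cup\{i\})$. Fix $r$, of defect $\rho$, over which $\mathcal Y_i$ has a nonempty fiber. Let $\mathcal W$ be the space of tuples $\Omega=(\Omega_j)_{j\in P_i}$ such that $\Omega_j$ is supported on $\Nb_j$ and annihilates every $\xi r$.

By nonsingularity, the equations $\Omega_jD=0$ determine $D|_{P_i}$ from the other blocks of $D$, which are free. Thus $(\Omega,D|_{B\cup\{i\}})$ identifies the fiber with an open subset of a vector space of dimension
\[
N_0=\dim\mathcal W+3q(|B|+1)=\dim\mathcal Y_i-3n .
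\]
The claim is that the fiber of $\mathcal B_i$ has dimension at most
\begin{equation}\label{fiber}
N_0-(q+1-\rho).
\end{equation}
This is immediate for $\rho>q$, so let $\rho\le q$.

At a point of $\mathcal B_i$, some vector $h$ in the image of $H_i$ satisfies
\[
h_i\ne0,\quad h|_B=0,\quad h|_{\Nb_i}=(\xi r+D\zeta)|_{\Nb_i}
\]
for some $\xi$ and $\zeta$. Also, $\Omega_jh=0$ for $j\in P_i$. Note that annihilating a given vector that is not trivial on $\Nb_j$ imposes three independent linear conditions on the factor $\Omega_j$ of $\mathcal W$.

\emph{Case 1: $\zeta=0$.} Scale $h$ to unit norm. Let $F$ consist of those $j\in P_i$ for which $h$ is not trivial on $\Nb_j$, and put $Z=(P_i\setminus F)\cup\{i\}$. There are finitely many choices of $F$. For each, Lemma~\ref{space}(b) confines $h$ to a set of dimension at most $3|F|-(q-\rho)-1$. Given $h$, the tuple $\Omega$ satisfies $3|F|$ independent conditions. By (F1), these points obey \eqref{fiber}.

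\emph{Case 2: $\zeta\ne0$.} Scale so that $\|\zeta\|=1$, and put $\tilde h=\xi r+D\zeta-h$. Then $\tilde h|_{\Nb_i}=0$, $\Omega_j\tilde h=0$ for $j\in P_i$, and
\begin{equation}\label{DB}
(D\zeta)|_B=(\tilde h-\xi r)|_B .
\end{equation}
Define $F$ and $Z$ as before, using $\tilde h$. By Lemma~\ref{space}(a), $(\tilde h,\xi,\zeta)$ ranges over a set of dimension at most
\[
3(|F|+|B|-\kappa)+7+(q-1).
\]
Given these data, $\Omega$ satisfies $3|F|$ independent conditions, and \eqref{DB} imposes $3|B|$ independent conditions on $D|_B$. These points form a set of dimension at most
\[
N_0-3\kappa+q+6\le N_0-q-1 .
\]

This proves \eqref{fiber}. The set $\mathcal B_i$ is semialgebraic over $\mathbb Q$. By (F1) applied over $\mathbb Q(r)$, each of its points above $r$ has transcendence degree over $\mathbb Q$ at most
\[
(3n-\rho)+N_0-(q+1-\rho)=\dim\mathcal Y_i-q-1 .
\]
Applying (F1) over $\mathbb Q$ finishes the proof.
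\end{proof}

\begin{theorem}\label{thmgeneric}
If $\mathcal G$ is $\kappa$-rooted and $3\kappa\ge2q+7$, the regular families form an open dense set.
\end{theorem}

\begin{proof}
Consider the perturbations
\begin{equation}\label{perturb}
g^\pi(\theta)=g(\theta)+r_0+D_0\theta .
\end{equation}
For fixed $\theta$, the map from $(r_0,D_0)$ to $(g^\pi(\theta),(g^\pi)'(\theta))$ is a submersion. For $\theta\ne\bar\theta$, so is the map to $(g^\pi(\theta),g^\pi(\bar\theta))$.

Each $\Nb_i$ has at least $\kappa+1$ elements. Collinearity on $\Nb_i$ therefore has codimension at least $2\kappa-2>q$. At a non-collinear configuration, dependence of the columns of $D$ modulo trivial vectors on $\Nb_i$ has codimension at least $(3\kappa-4)-q+1>q$. Similarity of two configurations on $\Nb_i$ has codimension at least $3\kappa-4>2q$. By (F2), (R1) holds on a dense set. This set is open, since injective immersions of a compact cube persist under $C^1$-small perturbations.

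For $n_l\le i\le n$, let $\mathcal L_i$ consist of the families that satisfy (R1) and have smooth constraints with identity pivots for all followers $j\le i$. It has just been shown that $\mathcal L_{n_l}$ is open and dense.

Each $\mathcal L_i$ is open. For a nearby family, multiply the old $\Omega_j$ on the right by the new projectors $\Pi_j$. The pivots remain close to $I_3$. Then multiply each constraint on the left by the inverse of its pivot. This last operation changes none of the matrices defined by \eqref{H}, so all pivots become $I_3$.

To show that $\mathcal L_i$ is dense in $\mathcal L_{i-1}$, take $g\in\mathcal L_{i-1}$ and its constraints. Along with \eqref{perturb}, put
\[
\Omega_j^\pi(\theta)=(\Omega_j(\theta)+A_j)\,\Pi_j(g^\pi(\theta),(g^\pi)'(\theta)),\quad j\in P_i,
\]
where the $A_j$ are constant $3\times3n$ matrices and $\pi=(r_0,D_0,(A_j))$ is small. This defines a smooth map into $\mathcal Y_i$. It is a submersion in $\pi$, because $(r_0,D_0)$ varies the base point freely and the $A_j$ span the fiber. By Lemma~\ref{codim} and (F2), it avoids $\mathcal B_i$ on all of $\Theta$ for arbitrarily small $\pi$.

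For such $\pi$, normalize the earlier pivots as above and define $\Omega_i$ by \eqref{row}. Then $g^\pi\in\mathcal L_i$. By induction, $\mathcal L_n$ is open and dense.
\end{proof}

\subsection{Minimum Number of Leaders}

\begin{theorem}\label{thmlower}
Let $\mathcal C\subset\V$ satisfy $3|\mathcal C|<2q+7$, and let $j\in\V\setminus\mathcal C$. Every family in some nonempty open set has two smooth maneuvers with the following properties. They coincide for $t\le1$ and are constant for $t\ge2$. Their desired positions agree on $\mathcal C$ at all times, but differ at agent $j$ for $t\ge2$.
\end{theorem}

\begin{proof}
If $|\mathcal C|\le2$, take the families for which the points $g_v(0)$, $v\in\mathcal C\cup\{j\}$, are affinely independent. One maneuver stays at $g(0)$. The other makes a half turn about a line that contains the points of $\mathcal C$ and misses $g_j(0)$.

Let $|\mathcal C|\ge3$, and normalize configurations using three agents of $\mathcal C$. The agents of $\mathcal C$ then have $3|\mathcal C|-7\le2q-1$ free coordinates. Use coordinates $(z,w)\in\R^{q-1}\times\R$ centered at the center of $\Theta$, and consider the cross-cap
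\begin{equation}
\chi_0(z,w)=\mathbf 1_{2q-1}+(z,\ w^2,\ wz).
\end{equation}
Its entries are positive on $\Theta$. Choose a normalized family $g^0$ whose free coordinates on $\mathcal C$ are the first $3|\mathcal C|-7$ entries of $\chi_0$, and in which the first coordinate of agent $j$ is $w$.

For $g$ near $g^0$, define $\chi$ by replacing those entries of $\chi_0$ with the corresponding normalized coordinates of $g$. Put $\theta^\pm=(z,w)\pm\tau(\bar z,1)$, where $\bar z\in\R^{q-1}$. Then $\chi(\theta^+)-\chi(\theta^-)=2\tau\Delta$, with
\[
\Delta=\frac12\int_{-1}^1\chi'\big((z,w)+\mu\tau(\bar z,1)\big)\,(\bar z,1)\,d\mu .
\]
For $g=g^0$, $\Delta=(\bar z,\,2w,\,z+w\bar z)$. For every $\tau$, this function of $(z,w,\bar z)$ has a nondegenerate zero at the origin.

By the implicit function theorem, every $g$ close enough to $g^0$ has a smooth curve of zeros near the origin, parametrized by $\tau\in[0,1/4]$. The normalizations of $g(\theta^+(\tau))$ and $g(\theta^-(\tau))$ agree on $\mathcal C$, and they are equal at $\tau=0$. At $\tau=1/4$, their first coordinates at agent $j$ differ by a number close to $1/2$. Letting $\tau$ rise smoothly from $0$ to $1/4$ during $1\le t\le2$ gives the two maneuvers.
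\end{proof}

The three theorems combine into the main result.

\begin{theorem}\label{main}
Let $q\ge1$ and $\kappa(q)=\lceil(2q+7)/3\rceil$. Trackability is meant in the local sense of Definition~\ref{trackable}.
\begin{enumerate}[(i)]
\item If $\mathcal G$ is $\kappa(q)$-rooted, an open dense set of $q$-parameter families is trackable on $\mathcal G$.
\item If $n_l<\kappa(q)$, a nonempty open set of families is not trackable on any graph. This remains true if the followers share a centralized controller that observes the motion of all agents.
\item $\mathcal G$ is $\kappa(q)$-rooted if and only if, for every nonempty $Z\subset\V_f$, the trackable families are dense when all agents outside $Z$ act as leaders.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorems~\ref{thmcontrol} and~\ref{thmgeneric}.

For (ii), apply Theorem~\ref{thmlower} with $\mathcal C=\V_l$. Both maneuvers satisfy Assumption~\ref{bounds} for large $\gamma$. Let the leaders stay on target, and let the followers start on target. The two closed loops then have the same initial state and the same leader motion. One solution would have to converge to two different positions of follower $j$, which is impossible.

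For (iii), turning followers into leaders preserves rootedness, so (i) gives one direction. If $|\partial Z|<\kappa(q)$, repeat the proof of (ii) with $\mathcal C=\partial Z$ and $j\in Z$. The agents of $Z$ sense nothing outside $Z\cup\partial Z$.
\end{proof}

\begin{corollary}\label{lists}
Let $\mathcal G$ be 3-rooted, and let $M\ge1$. For an open dense set of lists of $M$ collision-free configurations, there is a trackable one-parameter family of collision-free configurations that passes through the whole list.
\end{corollary}

\begin{proof}
The collision-free configurations form a connected open set $\mathcal O$, because collisions have codimension three. Evaluation at $M$ distinct parameters is a continuous open map from the smooth paths in $\mathcal O$ onto $\mathcal O^M$. It sends the open dense set of regular paths to an open dense set.
\end{proof}

Since $\Theta$ is compact and $a\ge1/\gamma$, the actual motion is also collision-free when the errors in \eqref{small} are small enough.

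\begin{remark}\label{limits}
Local convergence cannot be replaced by global convergence in Theorem~\ref{main}(i). For $n_l=3$ and $q=1$, the leader triangle traces a curve in a two-dimensional shape space. This curve may cross itself transversally, and the crossing persists under perturbation. Two different stationary targets can then have the same leader positions. Note also that (iii) concerns all subsets $Z$. For one fixed leader set with at least $\kappa(q)$ members, rootedness is not claimed to be necessary.
\end{remark}

\section{Comparison with Existing Formation Maneuver Control}\label{compare}

Three differences from the linear methods deserve attention.

(i) \emph{Available shapes.} Suppose that a constant follower matrix, with scalar or matrix weights and nonsingular $\Omega_{ff}$, annihilates all formations \eqref{target}. Let $U_g\subset\R^n$ be spanned by $\mathbf 1_n$ and the three coordinate vectors of all $g(\theta)$. Since $SO(3)$ spans $\R^{3\times3}$, the kernel contains $U_g\otimes\R^3$. The kernel has dimension $3n_l$, so
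\begin{equation}\label{linear}
n_l\ge\dim U_g .
\end{equation}
For an open dense set of families, $U_g=\R^n$, and no agent can be a follower. Theorem~\ref{main} needs $3$, $4$, $5$, and $5$ leaders for $q=1,2,3,4$, for any number of followers. In particular, the 4-rooted graphs used for affine maneuvers support generic two-parameter families.

(ii) \emph{Degenerate configurations.} Scalar displacement constraints would not suffice even if the followers knew $\theta$ and updated their weights. When $\Omega_{ff}$ is nonsingular, they place every follower in the affine hull of the leaders. If four leaders reverse the orientation of their tetrahedron, the whole formation must therefore become flat at some instant. Theorem~\ref{thmgeneric} covers generic paths that contain such reversals.

(iii) \emph{Cost.} Convergence is semi-global in \cite{fang} and local here. Each follower must store its part of the family and solve \eqref{fit}. The weights and gains are computed centrally, and the gains chosen in Theorem~\ref{thmcontrol} grow geometrically with $n_f$.

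\section{Example}\label{example}

Regularity can also be checked directly for non-generic families. Let $n\ge4$, $\V_l=\{1,2,3\}$, and
\begin{equation}
g_v(\theta)=(\cos v\theta,\ \sin v\theta,\ 0),\qquad \theta_0\le\theta\le2\pi/n,
\end{equation}
where $\theta_0>0$ is small and the interval is identified with $\Theta$. Up to scale, this family bends a nearly straight line into a closed ring. The functions $e^{\iota v\theta}$ are linearly independent, so \eqref{linear} would require $n$ leaders.

Take $\N_i=\{i-3,i-2,i-1\}$. These neighbors form an isosceles triangle with apex angle $\pi-\theta$. Hence (R1) holds, and a vector of $T(g(\theta),g'(\theta))$ is determined by its restriction to $\N_i$. This gives smooth constraints with $\Omega_{ii}=I_3$. The matrix $\Omega_{ff}$ is block lower triangular, so (R2) holds. By Theorem~\ref{thmcontrol}, three leaders can close the ring exactly while scaling, rotating, and translating it in space.

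Now take $\N_i=\{i-2,i-1,i+1\}$, with $n+1$ read as $1$. For $n\ge5$, the followers form one strongly connected component, so their positions cannot be fixed one after another. Every $\partial Z$ contains $\min Z-2$, $\min Z-1$, and $\max Z+1$, so the graph is 3-rooted. By Theorem~\ref{main}, the ring family has arbitrarily small perturbations that are trackable on this graph too.

\section{Conclusion}\label{concl}

A generic $q$-parameter family of shapes in $\R^3$ can be tracked locally, together with scale, rotation, and translation, using $\lceil(2q+7)/3\rceil$ leaders. Every graph rooted to that order suffices, and the followers need only relative positions. Fewer leaders fail on an open set of families. The size of the region of attraction, the effect of measurement noise, and distributed computation of the weights are not treated here.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{local}]
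By (R1) and compactness, the shape of $g|_{\Nb_i}$ embeds a small open neighborhood $\Theta'$ of $\Theta$. Extend the constraints to $\Theta'$ and multiply them by $\Pi_i$, so that \eqref{constraint} holds there. The map
\[
(a,Q,b,\theta)\mapsto(aQg_v(\theta)+b)_{v\in\Nb_i},\qquad\theta\in\Theta',
\]
is a diffeomorphism onto an embedded submanifold $\mathcal M_i$. Nearest-point projection onto $\mathcal M_i$ is unique and smooth on a neighborhood of it. Similarities preserve $\mathcal M_i$ and scale all distances equally. So this neighborhood can be taken invariant, and the projection commutes with similarities. Up to the translation by $p_i$, this projection is the fit \eqref{fit}.

Let $e_v$ be the residual of $p_v$ in the fit. Since $\Omega_i(\hat\theta_i)$ annihilates translations and $g(\hat\theta_i)$,
\[
s_i=\sum_{v\in\Nb_i}\Omega_{iv}(\hat\theta_i)\hat Q_i^\top e_v .
\]
At a desired formation, $e=0$, $\hat\theta_i=\theta$, and $\hat Q_i=Q$. There, $de$ differs from $dp$ by a tangent vector of $\mathcal M_i$, which contributes nothing by \eqref{constraint}. Thus
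\begin{equation}\label{jac}
s=0,\qquad \frac{\partial s}{\partial p_f}=\Omega_{ff}(\theta)(I_{n_f}\otimes Q^\top).
\end{equation}

By the chain rule, $S$ is a smooth translation-invariant function of $x$, and $S(x^*)=0$. Modulo translations, the desired states allowed by Assumption~\ref{bounds} lie in a compact subset of its domain. The first and second derivatives of $S$ are therefore uniformly bounded near them, which gives \eqref{up}.

The matrix $\partial S/\partial x_f$ is block triangular, with diagonal blocks $\partial s/\partial p_f$. By \eqref{jac}, its inverse at $x^*$ is uniformly bounded. Taylor's formula gives
\[
\|x_f-x_f^*\|\le C'\big(\|S\|+\|x_l-x_l^*\|+\|x-x^*\|^2\big),
\]
and \eqref{down} follows for small $\delta_0$.

One more differentiation gives $s^{(m)}=J\nu+w$, where
\[
J=\frac{\partial s}{\partial p_f}\,\mathrm{diag}(\hat Q_i).
\]
The term $w$ depends only on $x$ and $u_l$, and is uniformly bounded. At a desired formation, $J=\Omega_{ff}(\theta)$ has all leading principal minors equal to one. They remain in $[1/2,2]$ for small $\delta_0$, by uniform continuity.
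\end{proof}

\end{document}
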